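# Sharp memory thresholds for the tail asymptotics of Markov additive processes sampled at dependent heavy-tailed times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{S_n\}$ be a Markov additive process with finitely many phases and drift $b>0$, and let $T$ be a Weibull time of shape $\alpha$. For nonnegative light-tailed increments, the formula $\mathsf P(S_T>bx)\sim\mathsf P(T>x)$ is known for $\alpha<1/2$ under independence, and for $\alpha<1/3$ under arbitrary dependence. We determine how far $1/3$ can be raised when $T$ is produced by a rule that watches the process, knows the time $n$, and has $d(n)$ memory states.

Assume that the increments have an exponential moment and that the asymptotic variance is positive. Then the least number of states that can destroy the formula has exact order $n^{2-5\alpha}$ for $1/3\le\alpha<2/5$, and exact order $\log n$ for $2/5<\alpha<1/2$. At $\alpha=2/5$ we obtain only bounds. With $O(n^\gamma)$ states, $\gamma>0$, the critical shape is therefore $\max\{1/3,(2-\gamma)/5\}$. For bounded i.i.d. increments and a fixed number $d\ge2$ of states, the critical cumulative hazard is $\sqrt x/(\log x)^{(d-1)/2}$. The thresholds carry over to a loss formula for a finite-buffer queue with on/off Markovian input.

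**Keywords:** Markovian environment; heavy tail; dependent sampling; finite memory; cumulative process; loss probability

**Mathematics Subject Classification:** 60G50 · 60F10 · 60G40 · 60K25

## 1 Introduction

This paper asks how much a heavy-tailed sampling time must remember about a Markovian environment before the usual tail approximation breaks down. The question arises for on/off sources in which the length of an on-period depends on the traffic generated during it.

Let $S_n=X_1+\dots+X_n$ be a Markov additive process with a finite irreducible background chain and drift $b>0$. Put $M_n=\max_{0\le k\le n}S_k$. For a positive integer-valued random variable $T$, we study the formula

$$
\mathsf P(S_T>bx)\sim \mathsf P(M_T>bx)\sim \mathsf P(T>x),\qquad x\to\infty. \tag{1.1}
$$

A rough calculation indicates what to expect. Let $\mathsf P(T>x)=e^{-H}$ with $H=x^\alpha$. Conditioning on $\{T>x\}$ shifts the mean of $S_x$, and the tail of $T$ ignores this shift only if it is $o(x^{1-\alpha})$. A general event of probability $e^{-H}$ can cause a shift of order $\sqrt{xH}$, which leads to $\alpha<1/3$. For an event recognized with $d$ memory states, the shift turns out to be $O((xdH^2)^{1/3})$. If $d=o(\log x)$, it is at most $Hx^{o(1)}$. These two bounds lead to the shapes $2/5$ and $1/2$.

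We now recall the closest results. Let $\mathcal L$ be the long-tailed class. Following Masuyama [12], write $T\in\mathcal L^{p}$ if $T^{1/p}\in\mathcal L$. His theorems concern general cumulative processes and contain the following special case.

**Proposition 1.1** (Theorems 3.1 and 3.3 in [12]). *Let the increments be nonnegative and have an exponential moment. Then (1.1) holds in each of the following cases:*

1. *$T\in\mathcal L^3$, with arbitrary dependence between $T$ and the process;*
2. *$T\in\mathcal L^2$, and $T$ is independent of the process.*

The first case extends Theorem 4.1 of Robert and Segers [13]. The second goes back to Jelenković, Momčilović and Zwart [11]. The square-root barrier for independent sampling is due to Asmussen, Klüppelberg and Sigman [3] and Foss and Korshunov [9]. Denisov, Foss and Korshunov [8] treat stopping times in the opposite regime, where the increments dominate. We know of no published result that settles (1.1) for dependent times of shape between $1/3$ and $1/2$.

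We let $T$ be the absorption time of a time-inhomogeneous chain that is driven by the process and has $d(n)$ transient states at time $n$. We call such a chain a *sampler*. Absorption times of finite chains describe the on-periods of platoon arrival processes [2], and time inhomogeneity is a standard way to give them heavy tails [1]. Memory with a free clock goes back to Cover [7]. Independent sampling needs only one state.

Our main result is summarized below. It holds for every process whose increments have an exponential moment and whose asymptotic variance is positive. The increments may be negative.

| Weibull shape | (1.1) holds for every sampler with | (1.1) fails for some sampler with |
|---|---|---|
| $\alpha<1/3$ | any $d(n)$ | none |
| $1/3\le\alpha<2/5$ | $d(n)=o(n^{2-5\alpha})$ | $d(n)=\lceil\delta n^{2-5\alpha}\rceil$, any $\delta>0$ |
| $\alpha=2/5$ | $d(n)=o(\log n)$ | $d(n)=\exp\{O(\sqrt{\log n})\}$ |
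| $2/5<\alpha<1/2$ | $d(n)=o(\log n)$ | $d(n)=O(\log n)$ |

Thus the exponent $1/3$ of [12, 13] cannot be improved in general, even for randomized stopping times. It can be improved as soon as $d(n)=O(n^\gamma)$ with $\gamma<1/3$. We also find the order of the logarithm of the largest tail ratio under polynomial memory. For bounded i.i.d. increments, we find the exact logarithmic correction for each fixed number of states.

Our tools come from the *coin problem*, which asks how small a bias a program with few states can detect. Brody and Verbin [5] and Steinberger [14] solved it for a fixed number of states. Lemma A.1 follows their random-restriction method, in the form developed in [15, 6]. Braverman, Garg and Zamir [4] discovered the cube-root threshold in that problem, and showed that recursive majority can be run with logarithmically many states. Lemma A.4(i) is a variant of that idea, and Lemma A.4(ii) is the familiar AND/OR amplification [16, 5, 14].

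We need versions of these results for very rare events and Markov-modulated input, so we prove them in full. We claim no priority for them as statements about the coin problem. The contribution of this paper is the sampling theorems.

Section 2 defines the model, Section 3 states the results, and Section 4 applies them to a queue. The lemmas are stated in Appendix A and proved in Appendix B. Appendix C contains the proofs of the theorems.

## 2 Basic Definitions

The letters $C$ and $c$ stand for positive constants that may change from line to line. We write $G(x)=\mathsf P(T>x)$ and $Q=-\log G$.

### 2.1 The Markov additive process

The background chain $\{J_n\}$ is irreducible and has $m<\infty$ phases. Its stationary law is $(\varpi_i)$, and its initial law is arbitrary. Given the past, the law of $(X_n,J_n)$ depends only on $J_{n-1}$. A subscript $i$ on $\mathsf P$ or $\mathsf E$ means $J_0=i$. Throughout, $S_0=0$ and

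$$
b=\sum_i\varpi_i\mathsf E_i[X_1]\in(0,\infty).
$$

For $0<\beta\le1$ we use the moment condition

$$
\max_i\mathsf E_i\big[\exp\{\eta|X_1|^\beta\}\big]<\infty\quad\text{for some }\eta>0. \tag{$\mathrm E_\beta$}
$$

Let $\Gamma$ solve the Poisson equation $\Gamma(i)=\mathsf E_i[X_1-b+\Gamma(J_1)]$, and put

$$
D_n=X_n-b+\Gamma(J_n)-\Gamma(J_{n-1}),\qquad W_n=D_1+\dots+D_n .
$$

Then $\{W_n\}$ is a martingale and $|S_n-bn-W_n|\le C$. The asymptotic variance is $\sigma^2=\sum_i\varpi_i\mathsf E_i[D_1^2]$. The strong law of large numbers gives

$$
\lim_{y\to\infty}\min_i\mathsf P_i\Big(\inf_{n\ge0}S_n\ge-y\Big)=1. \tag{2.1}
$$

### 2.2 Samplers

Let $U_1,U_2,\dots$ be independent uniform variables, independent of the process. Put $\omega_n=(J_{n-1},X_n,J_n,U_n)$ and $\mathcal F_n=\sigma(J_0,\omega_1,\dots,\omega_n)$.

**Definition 2.1.** Let $\{d(n)\}$ be a nondecreasing sequence of positive integers. A *sampler with $d(n)$ states* is a sequence

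$$
Z_0=1,\qquad Z_n=f_n(Z_{n-1},\omega_n)\in\{0,1,\dots,d(n)\},
$$

where the $f_n$ are measurable and $f_n(0,\cdot)=0$. Its sampling time is $T=\min\{n:Z_n=0\}$, which we require to be finite almost surely.

**Definition 2.2.** For $a>0$ and $0<\alpha<1$, the time $T$ is *Weibull$(a,\alpha)$* if $G(n)=\exp\{-an^\alpha\}$ for $n=0,1,\dots$. Such a time belongs to $\mathcal L^{1/\theta}$ whenever $\alpha<\theta\le1$.

## 3 Main Results

We first give sufficient conditions, then show that they are sharp, and finally treat a fixed number of states.

### 3.1 Sufficient conditions

**Theorem 3.1.** *Let $T$ be the sampling time of a sampler with $d(n)$ states. Suppose that $T\in\mathcal L^{1/\theta}$ for some $0<\theta<1/2$, and that $(\mathrm E_\beta)$ holds with $\beta=\theta/(1-\theta)$. Then (1.1) holds in each of the following cases:*

*(a) $\theta\le1/3$;*

*(b) $1/3<\theta<2/5$ and $d(n)=O(n^{2-5\theta})$;*

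*(c) $d(n)=o(\log n)$.*

The proof is in Appendix C.1. Case (a) is the range of Proposition 1.1(1). Cases (b) and (c) go beyond it.

### 3.2 Weibull sampling times

Each of our counterexamples satisfies

$$
\liminf_{x\to\infty}\frac{\mathsf P(S_T>bx)}{\mathsf P(T>x)}>1, \tag{3.1}
$$

so (1.1) fails at all large levels.

**Theorem 3.2.** *Suppose that $(\mathrm E_1)$ holds and $\sigma^2>0$. Fix $a>0$, and consider samplers whose sampling time is Weibull$(a,\alpha)$.*

*(i) Let $1/3\le\alpha<2/5$. Then (1.1) holds whenever $d(n)=o(n^{2-5\alpha})$. For every $\delta>0$, some sampler with $\lceil\delta n^{2-5\alpha}\rceil$ states satisfies (3.1).*

*(ii) Let $2/5<\alpha<1/2$. Then (1.1) holds whenever $d(n)=o(\log n)$. For every $0<\nu<(5\alpha-2)/3$, some sampler with $O(\log n)$ states satisfies $\mathsf P(S_T>bx)\ge e^{x^\nu}G(x)$ for all large $x$.*

*(iii) Let $\alpha=2/5$. Then (1.1) holds whenever $d(n)=o(\log n)$. Some sampler with $\exp\{O(\sqrt{\log n})\}$ states satisfies (3.1).*

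The proof is in Appendix C.2. Theorems 3.1 and 3.2 together give the critical shape for polynomial memory.

**Corollary 3.1.** *Suppose that $(\mathrm E_1)$ holds and $\sigma^2>0$. Let $a,\gamma>0$ and $0<\alpha<1/2$. Then (1.1) holds for all Weibull$(a,\alpha)$ sampling times of samplers with $O(n^\gamma)$ states if and only if*

$$
\alpha<\max\Big\{\frac13,\ \frac{2-\gamma}5\Big\}.
$$

The next theorem measures the failure above the critical shape.

**Theorem 3.3.** *Suppose that $(\mathrm E_1)$ holds and $\sigma^2>0$. Let $a,\gamma>0$ and $\max\{1/3,(2-\gamma)/5\}<\alpha<1/2$, and put*

$$
\nu=\min\Big\{\frac{5\alpha-2+\gamma}{3},\ \frac{3\alpha-1}{2}\Big\}>0 .
$$

*Consider samplers with $O(n^\gamma)$ states whose sampling time is Weibull$(a,\alpha)$. Each of them satisfies $\mathsf P(M_T>bx)\le e^{Cx^\nu}G(x)$ for all large $x$. One of them satisfies $\mathsf P(S_T>bx)\ge e^{cx^\nu}G(x)$ for all large $x$.*

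The proof is in Appendix C.3.

### 3.3 A fixed number of states

For $k=1,2,\dots$, define

$$
\psi_k(x)=\frac{\sqrt x}{\{\log(x+e^k)\}^{(k-1)/2}},\qquad x\ge0 .
$$

The term $e^k$ only serves to make $\psi_k$ increasing.

**Theorem 3.4.** *Suppose that the increments are bounded, and fix $d\ge1$.*

*(i) If $T$ is the sampling time of a sampler with $d$ states and $\psi_{md}(T)\in\mathcal L$, then (1.1) holds.*

*(ii) Let the increments be i.i.d. $(m=1)$, and let $\sigma^2>0$ and $d\ge2$. For every $a>0$, some sampler with $d$ states has $G(n)=\exp\{-a\psi_d(n)\}$ and satisfies (3.1).*

The proof is in Appendix C.4.

**Remark 3.1.** The times in (ii) belong to $\mathcal L^2$. Hence the independence in Proposition 1.1(2) cannot be relaxed even to two-state dependence.

**Remark 3.2.** We do not determine the exact order of the memory needed at $\alpha=2/5$. Nor do we claim that the index $md$ in Theorem 3.4(i) is optimal when $m>1$.

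## 4 Application

Consider the (ON/OFF-BMAP)/D/1/$K$ queue of [12, Section 4], whose on-periods carry batch Markovian arrivals. An on-period lasts $T$ slots and brings $X_n+1$ customers in its $n$th slot, where $X_n\in\{0,1,\dots\}$. Successive on-periods are independent copies. The off-periods are i.i.d. with generic length $I$, and are independent of the on-periods. Each service takes one slot, and the capacity is $K$.

Assume that $\mathsf E[T]<\infty$ and $\mathsf E[S_T]<\mathsf E[I]<\infty$. Let $L^{(K)}$ be the stationary queue length at the start of an on-period. The loss probability and its approximation in [12] are

$$
P^{(K)}_{\rm loss}=\frac{\mathsf E[(L^{(K)}+S_T-K)^+]}{\mathsf E[S_T+T]},
\qquad
P^{(K)}_{\rm as}=\frac{b}{\mathsf E[S_T+T]}\int_{K/b}^\infty G(x)\,dx .
$$

**Proposition 4.1** (Theorem 5 in [10]; see Proposition 4.1 in [12]). *If $0<\mathsf E[S_T]<\mathsf E[I]$ and the equilibrium distribution of $S_T$ is subexponential, then $P^{(K)}_{\rm loss}\sim\mathsf E[(S_T-K)^+]/\mathsf E[S_T+T]$ as $K\to\infty$.*

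**Theorem 4.1.** *(i) Suppose that one of the sufficient conditions for (1.1) in Section 3 holds, and that the equilibrium distribution of $T$ is subexponential. Then $P^{(K)}_{\rm loss}\sim P^{(K)}_{\rm as}$.*

*(ii) For each counterexample of Section 3, $\liminf_{K\to\infty}P^{(K)}_{\rm loss}/P^{(K)}_{\rm as}>1$. For the one in Theorem 3.3, this ratio is at least $e^{cK^\nu}$ for large $K$.*

*Proof.* We have

$$
\mathsf E[(S_T-K)^+]=b\int_{K/b}^\infty\mathsf P(S_T>bx)\,dx .
$$

In case (i), this is asymptotic to $b\int_{K/b}^\infty G(x)\,dx$. So the equilibrium distribution of $S_T$ is subexponential, and Proposition 4.1 applies. For (ii), use $L^{(K)}\ge0$ and integrate the lower bound for $\mathsf P(S_T>bx)$. ∎

Weibull times have subexponential equilibrium distributions. Hence, under $(\mathrm E_1)$ and $\sigma^2>0$, the table in Section 1 also describes the validity of the loss formula.

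## Appendix A Technical Lemmas

### A.1 Bounds on conditional means

Let $v_w(n)$ be the supremum of $\sum_{t=1}^n\mathsf E|Y_t-Y_{t-1}|$ over all $[0,1]$-valued martingales $Y_0,\dots,Y_n$ in which each $Y_t$ takes at most $w$ values.

**Lemma A.1.** *For $w\ge2$, $n\ge0$ and $0<u\le1$, we have $v_w(n)\le2(28/u)^{w-2}n^u$.*

**Lemma A.2.** *Let $V_0,\dots,V_n$ and $\xi_1,\dots,\xi_n$ be adapted to a filtration $\{\mathcal G_t\}$. Suppose that:*

- *given $\mathcal G_{t-1}$, the law of $(\xi_t,V_t)$ depends only on $t$ and $V_{t-1}$;*
- *each $V_t$ takes at most $w$ values besides an absorbing value $0$;*
- *$\mathsf E[\xi_t\mid\mathcal G_{t-1}]=0$, $|\xi_t|\le\Lambda$ and $\mathsf E[|\xi_t|^3\mid\mathcal G_{t-1}]\le\mu^3$.*

*Let $A=\{V_n\ne0\}$ have probability $e^{-H}>0$, and put $\mathcal I=|\mathsf E[\sum_t\xi_t\mid A]|$. Then*

$$
\mathcal I\le\Lambda H+2\mu\min\big\{(nH)^{1/2},\ (2nwH^2)^{1/3}\big\}, \tag{A.1}
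$$

$$
\mathcal I\le36\Lambda(1+H)(28/u)^{w-1}n^u,\qquad 0<u\le1. \tag{A.2}
$$

### A.2 A criterion for tail equivalence

Let $T$ be an unbounded sampling time of a sampler with $d(n)$ states. We consider two cases.

- In the *bounded case*, the increments are bounded and we put $\Lambda=1$.
- In the *general case*, $(\mathrm E_\beta)$ holds and we put $\Lambda=(\log x)^{2/\beta}$.

With $H=Q(2x)$ and $w=m\,d(\lfloor2x\rfloor)$, define

$$
\Phi(x)=\min\Big\{\Lambda H+(xH)^{1/2},\ \ \Lambda H+(xwH^2)^{1/3},\ \ \Lambda(1+H)\inf_{0<u\le1}(28/u)^{w-1}x^u\Big\}. \tag{A.3}
$$

**Lemma A.3.** *Let $h=h(x)$ satisfy, for large $x$:*

*(h1) $\sqrt x\le h=o(x)$;*

*(h2) $G(x-y)\le Ce^{by/(2h)}G(x)$ for all $y\ge0$;*

*(h3) in the general case, $Q(x)=o(h^\beta)$.*

*Then $\mathsf P(M_T>bx)\le Ce^{C\Phi(x)/h}G(x)$ for large $x$. Moreover, (1.1) holds if in addition $\Phi=O(h)$ and*

*(h4) $G(x+yh)\sim G(x)$ for every real $y$.*

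### A.3 Tests

A *test* of length $L$ and width $w$ is a randomized time-inhomogeneous automaton with a fixed initial state and at most $w$ states at each time. It reads independent fair signs $\varepsilon_1,\dots,\varepsilon_L$, and its final state decides whether an event $A$ has occurred.

Put $\Sigma=\sum_t\varepsilon_t$. The *level* of the test is $p=\mathsf P(A)$, and its *gain* is $|\mathsf E[\Sigma\mid A]|$. By reversing all signs, we can give $\mathsf E[\Sigma\mid A]$ either sign.

**Lemma A.4.** *(i) For integers $j,k\ge1$ and $L\ge k^2$, there is a test of length $L$ and level $1/2$. Its width is at most $3(k+jL^{1/(3j)})$, and its gain is at least $\frac12 4^{-j}(kL)^{1/3}$.*

*(ii) For an integer $d\ge2$ and a real $z\ge1$, there is a test of width $d$ and length at most $(3ze^z)^{d-1}$. Its level lies in $[e^{-z}/2,1/2]$, and its gain is at least $z^{d-1}$.*

**Lemma A.5.** *Suppose that $0<\sigma^2<\infty$. Let $R$ be continuous and strictly increasing with $R(0)=0$, and let $r=R'$ be regularly varying with index in $(-1,0)$. Let $g$ be a regularly varying function such that $\Delta=Rg$ satisfies $\sqrt x=o(\Delta(x))$ and $\Delta(x)=o(x)$.*

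*Suppose that for each large $n$ there is a test of length $L(n)$, width $w(n)\ge2$, level $p(n)$ and gain at least $g(n)$, where*

$$
2mL(n)r(n)\le p(n)\le1/2. \tag{A.4}
$$

*Then some sampler has $G(n)=e^{-R(n)}$ for all $n$, and*

$$
\mathsf P(S_T>bx)\ge(1-o(1))\exp\{cR(x)^2g(x)/x\}\,G(x). \tag{A.5}
$$

*It uses one state up to a time $n_0$, which may be taken arbitrarily large. At time $n>n_0$ it uses at most $(m+2)\max_{n_0\le s\le n}w(s)$ states. If $m=1$, the factor $m+2$ can be omitted.*

## Appendix B Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

Let $w=2$, and let $l_t\le r_t$ be the smallest and largest values of $Y_t$. By the martingale property, $l_t$ is nonincreasing and $r_t$ is nondecreasing. Given $Y_{t-1}=r_{t-1}$, the increment has mean zero and is at most $r_t-r_{t-1}$. Its absolute mean is therefore at most $2(r_t-r_{t-1})$. The symmetric bound holds at $l_{t-1}$. Summing over $t$ gives $v_2(n)\le2$.

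Let $w\ge3$. Only the laws of the pairs $(Y_{t-1},Y_t)$ matter, so we may take $Y$ to be Markov. By conditioning, we may take $Y_0$ to be constant. Append a $\{0,1\}$-valued variable $Y_{n+1}$ with conditional mean $Y_n$, drawn with fresh randomness.

Let $q_t(y,\cdot)$ be the quantile function of $Y_t$ given $Y_{t-1}=y$. Independently for $1\le t\le n$, let $U_t^-\le U_t^+$ be the order statistics of two independent uniform variables, and let $\varepsilon_t$ be a fair sign. Put $q_t^\pm=q_t(\cdot,U_t^\pm)$, and realize the chain as $Y_t=q_t^{\varepsilon_t}(Y_{t-1})$. Since $U_t^{\varepsilon_t}$ and $U_t^{-\varepsilon_t}$ are independent and uniform, Jensen's inequality gives

$$
\mathsf E|Y_t-Y_{t-1}|\le\mathsf E[q_t^+(Y_{t-1})-q_t^-(Y_{t-1})]=2\mathsf E[\varepsilon_tY_t]=2\mathsf E[\varepsilon_tY_{n+1}].
$$

Declare each $t\le n$ *exposed* or *hidden* by an independent fair coin. Let $\mathcal H$ be generated by these coins, all the $U_t^\pm$, and the exposed signs. Then

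$$
\sum_{t=1}^n\mathsf E|Y_t-Y_{t-1}|\le4\,\mathsf E\sum_{t\text{ hidden}}\mathsf E[\varepsilon_tY_{n+1}\mid\mathcal H]. \tag{B.1}
$$

Call $t$ *active* if $q_t^+\ne q_t^-$. Only active times contribute to (B.1). At an active time, one of the two maps takes at most $w-1$ values. Otherwise both would be bijections between the same two $w$-point sets, and $q_t^-\le q_t^+$ would force them to be equal.

Call $t$ a *cut* if it is active and exposed and $q_t^{\varepsilon_t}$ takes at most $w-1$ values. We also count $0$ and $n+1$ as cuts. Given all the $U_t^\pm$, the active times are cuts independently, each with probability at least $1/4$. Let $n_k$ be the number of gaps between consecutive cuts that contain at least $k$ active times. Each such gap contains $k$ successive active times that are not cuts. Hence $\mathsf E[n_k]\le n(3/4)^k$.

Put $N_t=\mathsf E[Y_{n+1}\mid\mathcal H,\varepsilon_1,\dots,\varepsilon_t]$ for $t\le n$, and $N_{n+1}=Y_{n+1}$. Given $\mathcal H$, this is a martingale and $N_t$ is a function of $Y_t$. So it takes at most $w-1$ values at each cut. If a hidden time $t$ lies between consecutive cuts $s<s'$, then

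$$
\mathsf E[\varepsilon_tY_{n+1}\mid\mathcal H]=\mathsf E[\varepsilon_t(N_{s'}-N_s)\mid\mathcal H]\le\mathsf E\big[|N_{s'}-N_s|\,\big|\,\mathcal H\big].
$$

Restrict $N$ to the endpoints of the gaps counted by $n_k$. This shows that the right-hand side, summed over those gaps, is at most $v_{w-1}(2n_k)$. The inner sum in (B.1) is therefore at most $\sum_{k\ge1}v_{w-1}(2n_k)$.

If $v_{w-1}(n)\le C_0n^u$ for all $n$, then concavity gives

$$
v_w(n)\le4C_0(2n)^u\sum_{k\ge1}(3/4)^{ku}\le\frac{8C_0n^u}{u\log(4/3)}\le\frac{28}{u}C_0n^u .
$$

Induction on $w$ completes the proof. ∎

### B.2 Proof of Lemma A.2

Put $p=e^{-H}$ and $Y_t=\mathsf P(A\mid\mathcal G_t)$. Then $Y_t$ is a function of $V_t$ that vanishes when $V_t=0$, and

$$
\mathsf E[\xi_t;A]=\mathsf E[\xi_t(Y_t-Y_{t-1})]. \tag{B.2}
$$

*Proof of (A.1).* Consider the pairs $(t,v)$ for which $q=\mathsf P(V_{t-1}=v\mid A)$ is positive. There are at most $nw$ of them, and $\sum q=n$. For each pair, let $\mathsf E_{t,v}$ denote expectation given $V_{t-1}=v$, and put

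$$
\ell=Y_t/Y_{t-1},\qquad\delta=\mathsf E_{t,v}|\ell-1|,\qquad\kappa=\mathsf E_{t,v}[\ell\log\ell].
$$

Note that $\mathsf E_{t,v}[\ell]=1$. We claim that

$$
\sum q\kappa\le H,\qquad\sum q^2\delta\le2H. \tag{B.3}
$$

Telescoping $\mathsf E[Y_t\log Y_t]$ gives $p\sum q\kappa=-\mathsf E[Y_0\log Y_0]$. By Jensen's inequality this is at most $pH$, which proves the first bound.

For the second, let $\phi(y,y')=yy'\log\max(y,y')$, with $\phi(0,0)=0$. For $y'>0$ it equals $y'\max(y\log y,\,y\log y')$. Hence $\phi$ is convex in each variable separately. If $(V',Y')$ is an independent copy of $(V,Y)$, then $\phi(Y_t,Y_t')$ is a submartingale.

On the event $\{V_{t-1}=V'_{t-1}=v\}$, its expected increment is $Y_{t-1}^2\mathsf E_{t,v}[\phi(\ell,\ell')]$, where $\ell'$ is an independent copy of $\ell$. By convexity,

$$
\mathsf E_{t,v}[\phi(\ell,\ell')]\ge\mathsf E_{t,v}[\phi(\ell,1)]\ge\mathsf E_{t,v}[(\ell-1)^+]=\delta/2 .
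$$

Summing over the pairs gives

$$
\frac{p^2}2\sum q^2\delta\le\mathsf E[\phi(Y_n,Y_n')]-\mathsf E[\phi(Y_0,Y_0')]\le0-\phi(p,p)=p^2H .
$$

This proves (B.3).

Now put $z=\sqrt\ell-1$. Then $\ell-1=z^2+2z$ and $|z|\le|\ell-1|$. Since $\ell\log\ell\ge2(\ell-\sqrt\ell)$, we also have $\mathsf E_{t,v}[z^2]\le\kappa$. Consequently $\|z\|_{3/2}\le\kappa^{1/2}$, and the Cauchy–Schwarz inequality gives $\|z\|_{3/2}\le(\delta\kappa)^{1/3}$. By (B.2) and Hölder's inequality,

$$
\mathcal I\le\sum q\,\big|\mathsf E_{t,v}[\xi_t(\ell-1)]\big|\le\Lambda\sum q\kappa+2\mu\sum q\min\{\kappa^{1/2},(\delta\kappa)^{1/3}\}.
$$

Finally, (B.3) and Hölder's inequality give $\sum q\kappa^{1/2}\le(nH)^{1/2}$ and

$$
\sum q(\delta\kappa)^{1/3}=\sum(q^2\delta)^{1/3}(q\kappa)^{1/3}\le(2H)^{1/3}H^{1/3}(nw)^{1/3}.
$$

*Proof of (A.2).* Fix $y>0$, and let $\tau$ be the first time at which $Y_t\in(y,2y]$. Condition on $\mathcal G_\tau$ with $\tau\le n$, and change the measure by the density $(y+Y_n)/(y+Y_\tau)$.

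Under the new measure, $y/(y+Y_t)$ for $t\ge\tau$ is a $[0,1]$-valued martingale with at most $w+1$ values at each time. Its expected absolute increment at time $t>\tau$ equals

$$
\frac{y}{y+Y_\tau}\,\mathsf E\bigg[\frac{|Y_t-Y_{t-1}|}{y+Y_{t-1}}\,\bigg|\,\mathcal G_\tau\bigg].
$$

These quantities sum to at most $v_{w+1}(n)$. Since $y+Y_\tau\le2Y_\tau$, we obtain

$$
\sum_t\mathsf E\big[|Y_t-Y_{t-1}|;\,y<Y_{t-1}\le2y\big]\le6v_{w+1}(n)\,\mathsf E[Y_\tau;\tau\le n]\le6v_{w+1}(n)\min(2y,p).
$$

Sum over $y=2^{-j}$, $j\ge1$. Because $\sum_j\min(2^{1-j},p)\le3p(1+H)$, we get

$$
\sum_t\mathsf E|Y_t-Y_{t-1}|\le18p(1+H)v_{w+1}(n).
$$

Now (B.2) and Lemma A.1 give (A.2). ∎

### B.3 Proof of Lemma A.3

Let $x$ be large and put $N=\lfloor2x\rfloor$.

*Step 1: truncation.* In the bounded case, put $\widehat D_t=D_t$ and $\Xi=0$. In the general case, put

$$
\widehat D_t=D_t1(|D_t|\le\Lambda)-\mathsf E[D_t1(|D_t|\le\Lambda)\mid J_{t-1}],\qquad\Xi=\sum_{t\le N}|D_t|1(|D_t|>\Lambda).
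$$

The centring terms are $O(e^{-\eta\Lambda^\beta/2})=o(1/x)$. Subadditivity of $y^\beta$ gives

$$
\mathsf E[e^{\eta\Xi^\beta/2}]\le(1+Ce^{-\eta\Lambda^\beta/2})^N\le2 .
$$

So (h3) implies $\mathsf P(\Xi>h)=o(G(x))$. With $\widehat W_n=\sum_{t\le n}\widehat D_t$, we have in both cases

$$
|S_n-bn-\widehat W_n|\le2h\quad\text{for all }n\le N,\ \text{on }\{\Xi\le h\}. \tag{B.4}
$$

*Step 2: change of measure.* For $|s|\le1/h$, put $\varphi_i(s)=\mathsf E_i[e^{s\widehat D_1}]$. Since $|s\widehat D_t|\le1$, we have $1\le\varphi_i(s)\le e^{Cs^2}$. Define $\mathsf P^s$ on $\mathcal F_N$ by the density

$$
\prod_{t\le N}e^{s\widehat D_t}/\varphi_{J_{t-1}}(s).
$$

By (h1), $Ns^2\le2$. Hence, for every stopping time $\tau\le N$ and every $E\in\mathcal F_\tau$,

$$
\mathsf P(E)\le C\,\mathsf E^s[e^{-s\widehat W_\tau};E]. \tag{B.5}
$$

*Step 3: the tail of $T$ under $\mathsf P^s$.* For $n\le N$, put $H_n(s)=-\log\mathsf P^s(T>n)$. Differentiation gives

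$$
H_n'(s)=-\mathsf E^s\Big[\sum_{t\le n}\xi_t\,\Big|\,T>n\Big],\qquad\xi_t=\big(\widehat D_t-\mathsf E^s[\widehat D_t\mid J_{t-1}]\big)1(T\ge t).
$$

Apply Lemma A.2 under $\mathsf P^s$, with $V_t=(J_t,Z_t)$ for $t<T$ and $V_t=0$ otherwise. We have $|\xi_t|\le C\Lambda$. The conditional third moments are bounded, because each one-step density is at most $e$. Therefore $|H_n'(s)|\le C\Phi(x)$ whenever $H_n(s)\le Q(2x)$, and in particular whenever $H_n(s)\le H_n(0)$.

If $H_n(s)<H_n(0)$, integrate this bound from the last point between $0$ and $s$ at which $H_n$ equals $H_n(0)$. In all cases $H_n(s)\ge H_n(0)-C\Phi(x)/h$. That is,

$$
\mathsf P^s(T>y)\le e^{C\Phi(x)/h}G(y),\qquad y\le N,\quad|s|\le1/h. \tag{B.6}
$$

*Step 4: upper bound.* Let $\tau=\min\{n:S_n>bx\}$, so that $\{M_T>bx\}=\{\tau\le T\}$. Fix an integer $l\ge1$. By (B.4), the event $\{\tau\le T\le x-lh,\ \Xi\le h\}$ is covered by the events

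$$
E_j=\big\{x-(j+1)h<\tau\le\min(T,x-jh),\ \ \widehat W_\tau\ge(bj-2)h\big\},\qquad j\ge l .
$$

These belong to $\mathcal F_{\tau\wedge N}$. Use (B.5) and (B.6) with $s=1/h$, followed by (h2):

$$
\mathsf P(E_j)\le Ce^{-bj+C\Phi(x)/h}G(x-(j+1)h)\le Ce^{-bj/2+C\Phi(x)/h}G(x).
$$

Thus, with $C$ independent of $l$,

$$
\mathsf P(M_T>bx)\le G(x-lh)+Ce^{-bl/2+C\Phi(x)/h}G(x)+o(G(x)).
$$

Taking $l=1$ and using (h2) proves the first assertion. Under the additional hypotheses, let $x\to\infty$ and then $l\to\infty$. This gives $\limsup\mathsf P(M_T>bx)/G(x)\le1$.

*Step 5: lower bound.* Let $n=\lceil x+lh\rceil\le N$. On $\{S_n\le bx+h,\ \Xi\le h\}$ we have $\widehat W_n\le-(bl-3)h$. By (B.5) and (B.6) with $s=-1/h$, and since $\Phi=O(h)$,

$$
\mathsf P(T>n,\ S_n\le bx+h)\le Ce^{-bl}G(n)+o(G(x)).
$$

The Markov property at time $n$ and (2.1) give

$$
\mathsf P(S_T>bx)\ge(1-o(1))\,\mathsf P(T>n,\ S_n>bx+h).
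$$

By (h4), $G(n)\sim G(x)$. Letting $x\to\infty$ and then $l\to\infty$ gives $\liminf\mathsf P(S_T>bx)/G(x)\ge1$. Since $S_T\le M_T$, (1.1) follows. ∎

### B.4 Proof of Lemma A.4

(i) We construct tests whose output is a fair sign $\zeta$, and take $A=\{\zeta=1\}$. The gain is then $|\mathsf E[\zeta\Sigma]|$.

Stop a simple random walk from $0$ when it reaches $\pm l$ or has made $l^2$ steps. Let $\vartheta$ be the number of steps and $\Theta$ the final position. Then $\mathsf E[\Theta]=0$, $\mathsf E[\vartheta]=\mathsf E[\Theta^2]$ and $\max(\vartheta,\Theta^2)=l^2$. Hence

$$
\mathsf E[\vartheta]\ge l^2/2. \tag{B.7}
$$

The first test runs this walk with $l=k$ on the input signs, and outputs a random sign with conditional mean $\Theta/k$. It has length $k^2$, width at most $2k+1$, and gain $\mathsf E[\vartheta]/k\ge k/2$.

Next, take a test of length $L_0$ and width $w_0$ with $\mathsf E[\zeta\Sigma]=g_0>0$. We amplify it by using its outputs as the steps of the walk.

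Divide time into rounds $i=0,\dots,l^2-1$, each consisting of $l$ slots of length $L_0$. There are at most $l$ integers in $(-l,l)$ with the parity of $i$. Assign each of them to its own slot of round $i$. In a slot, run the given test only if the current position of the walk is the integer assigned to that slot, and then move the walk by the output. Otherwise ignore the slot.

By parity, the walk moves exactly once per round until it reaches $\pm l$. At the end, output a random sign $\zeta'$ with conditional mean $\Theta/l$.

While the inner test is running, the clock determines the position of the walk. So the new width is at most $w_0+2l+1$, and the new length is $l^3L_0$.

The decision to use a slot is made before the slot begins. Orthogonality of martingale differences therefore gives $\mathsf E[\Theta\Sigma]=g_0\mathsf E[\vartheta]$, where $\Sigma$ now sums all input signs. By (B.7), $\mathsf E[\zeta'\Sigma]\ge lg_0/2$.

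Apply this step $j$ times to the first test, with

$$
l=\lfloor(L/k^2)^{1/(3j)}\rfloor\ge\tfrac12(L/k^2)^{1/(3j)} .
$$

The length is $k^2l^{3j}\le L$, and we pad it to $L$ with ignored signs. The width is at most $3(k+jl)$. The gain is at least $(k/2)(l/2)^j\ge\frac124^{-j}(kL)^{1/3}$.

(ii) Start with a single sign and $A=\{\varepsilon_1=1\}$, which has level $1/2$ and gain $1$. Given a test of level $p\in[e^{-z}/2,1/2]$ and gain $g_0$, run

$$
l=\Big\lceil\frac{z}{-\log(1-p)}\Big\rceil\le3ze^z
$$

copies in succession. The new event is that $A$ occurs in none of them. Its level is $(1-p)^l\in[e^{-z}/2,e^{-z}]$. Its gain is $lpg_0/(1-p)\ge zg_0$.

The first application needs two states. Each later one needs one more state, which records that $A$ has already occurred. Apply the step $d-1$ times. ∎

### B.5 Proof of Lemma A.5

We split each $U_t$ into as many independent uniform variables as needed.

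*Step 1: extracting signs.* Let $\zeta_t$ be $1$ or $-1$ according as $D_t$ lies above or below a conditional median given $J_{t-1}$. Break ties at random so that $\zeta_t$ is conditionally fair. Then $\mathsf E_i[\zeta_1D_1]$ is the mean absolute deviation of $D_1$ from that median. It is nonnegative for all $i$, and positive for some $i$ because $\sigma^2>0$.

By irreducibility, for every $i$ there is a time $t(i)\le m$ with

$$
\rho_i:=\mathsf E_i[\zeta_{t(i)}W_m]=\mathsf E_i[\zeta_{t(i)}D_{t(i)}]>0 .
$$

Put $\rho=\min_i\rho_i$. From a block of $m$ steps that starts in phase $i$, take $\zeta_{t(i)}$ and multiply it by an independent sign of mean $\rho/\rho_i$. Given the past at the start of the block, the result $\varepsilon$ is fair and has covariance $\rho$ with the increment of $W$ over the block.

This requires $m+2$ auxiliary states, which store first $i$ and then $\varepsilon$. None are needed if $m=1$.

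Run a test on the signs of $L$ successive blocks starting at time $n$. These signs are i.i.d. and independent of $\mathcal F_n$. Given the test's own randomness, $1_A$ is a constant plus $\sum_i\chi_i\varepsilon_i$, where $\chi_i$ depends only on the earlier signs. Orthogonality then gives

$$
\mathsf E[(W_{n+mL}-W_n)1_A\mid\mathcal F_n]=\rho\,\mathsf E[\Sigma1_A]. \tag{B.8}
$$

*Step 2: the sampler.* Write $G(t)=e^{-R(t)}$ for the target tail at integer times. *Blind stopping* at time $t$ means stopping with probability $1-G(t)/G(t-1)$, using fresh randomness. The sampler stops blindly up to a large time $n_0$, and then works in consecutive cycles.

A cycle starting at time $n$ uses the $n$th test. Write $L=L(n)$ and $p=p(n)$, and orient the test so that $\mathsf E[\Sigma\mid A]=-g_n\le-g(n)$. Put $n'=n+mL$ and $n''=n+2mL$.

During $(n,n']$, the sampler runs the test and stops blindly. During $(n',n'']$, it remembers only whether $A$ occurred. For $n'\le t\le n''$, put $\pi_t=1-G(t)/G(n')$. Since $L=o(n)$, (A.4) gives

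$$
\pi_t\le(1+o(1))\,mLr(n)<p .
$$

If $A$ did not occur, the sampler does not stop in $(n',n'']$. If $A$ occurred, it stops at time $t$ with conditional probability $(\pi_t-\pi_{t-1})/(p-\pi_{t-1})$. The next cycle starts at $n''$.

Given $A$ and $T>n'$, the probability of stopping by time $t$ is $\pi_t/p$. Hence, at the start $n$ of any cycle,

$$
\mathsf P(T>t\mid\mathcal F_n)=\frac{G(t)}{G(n)}\quad\text{on }\{T>n\},\qquad t\ge n. \tag{B.9}
$$

In particular, $T$ has exactly the required law. The number of states is as claimed.

*Step 3: the shift.* Let $n<t\le n''$. By (B.8),

$$
\mathsf E[W_t-W_n\mid\mathcal F_n,\,T>t]=
\begin{cases}
0,&t\le n',\\[2pt]
\rho g_n\pi_t/(1-\pi_t),&t>n'.
\end{cases} \tag{B.10}
$$

By (A.4), a cycle is survived with probability at least $1/2$ when $n_0$ is large. So the corresponding conditional second moment is at most $C(t-n)$.

By (B.9), conditioning on survival through later cycles does not change the law of the earlier ones. Under $\mathsf P(\cdot\mid T>t)$, the increments of $W$ over the cycles, minus the deterministic means (B.10), are therefore martingale differences. Here the last cycle is cut off at $t$. Consequently

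$$
\operatorname{Var}(W_t\mid T>t)\le Ct .
$$

All the means in (B.10) are nonnegative. A complete cycle has $\pi_{n''}\ge c\{R(n'')-R(n)\}$. Summing over the cycles contained in $[t/2,t]$ and using regular variation, we get

$$
\mathsf E[W_t\mid T>t]\ge cR(t)g(t)=c\Delta(t).
$$

Since $\sqrt t=o(\Delta(t))$, Chebyshev's inequality yields a constant $c_1>0$ such that

$$
\mathsf P\big(S_t>bt+2c_1\Delta(t)\,\big|\,T>t\big)\to1 .
$$

Take $t=\lfloor x-c_1\Delta(x)/b\rfloor$. Then $t\sim x$ and $bt+2c_1\Delta(t)-bx\to\infty$. By the Markov property and (2.1),

$$
\mathsf P(S_T>bx)\ge(1-o(1))G(t).
$$

Finally, $\log\{G(t)/G(x)\}\sim c_1r(x)\Delta(x)/b$, and $r(x)\ge cR(x)/x$ by Karamata's theorem. This proves (A.5). ∎

## Appendix C Proofs of Main Results

We first record two ways of checking the conditions of Lemma A.3.

**Long-tailed transforms.** Let $\psi$ be continuous, strictly increasing and unbounded, with $\psi(x)\le\sqrt x$ for large $x$. Assume that $\psi(0)=0$ and that $\psi(x)/x$ is nonincreasing. Suppose that $\psi(T)\in\mathcal L$, and put $h(x)=x/\psi(x)$. Then (h1) holds, and

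$$
|\psi(x+y)-\psi(x)|\le|y|/h(x),\qquad y\ge-x .
$$

This gives (h4).

For each $\epsilon>0$, the tail $\overline F$ of $\psi(T)$ satisfies $\overline F(z-1)\le e^\epsilon\overline F(z)$ for large $z$. Iterating gives $\overline F(z-v)\le C_\epsilon e^{\epsilon v}\overline F(z)$ for $0\le v\le z$. Hence (h2) holds, and $Q(2x)=o(\psi(x))$.

**Weibull times.** Here $G(x-y)\le C\exp\{ayx^{\alpha-1}\}G(x)$ for $y\ge0$. So (h2) holds if $h\le bx^{1-\alpha}/(2a)$. Condition (h4) holds if $h=o(x^{1-\alpha})$.

### C.1 Proof of Theorem 3.1

Take $\psi(x)=x^\theta$ and $h=x^{1-\theta}$. Then $Q(2x)=o(x^\theta)$ and $h^\beta=x^\theta$, so (h1)–(h4) hold. It remains to show that $\Phi=O(h)$. Note that $\Lambda x^\theta=o(h)$, since $\theta<1/2$.

In case (a), use the first term of (A.3) and $(1+\theta)/2\le1-\theta$.

In case (b), use the second term and

$$
(x\cdot x^{2-5\theta}\cdot x^{2\theta})^{1/3}=x^{1-\theta}.
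$$

In case (c), fix $0<u<1-2\theta$. Since $w=o(\log x)$, we have $(28/u)^{w-1}=x^{o(1)}$. The third term is therefore at most $x^{\theta+u+o(1)}=o(h)$. ∎

### C.2 Proof of Theorem 3.2

*Validity.* In (i), the second term of (A.3) is $o(x^{1-\alpha})$. Apply Lemma A.3 with $\beta=1$ and $h=\max\{\sqrt x,\Phi(x)\}$. In (ii) and (iii), apply Theorem 3.1(c) with any $\theta\in(\alpha,1/2)$.

*Counterexamples.* We apply Lemma A.5 with $R(x)=ax^\alpha$. We use the tests of Lemma A.4(i) with

$$
L=L(n)=\lfloor1/(4mr(n))\rfloor\asymp n^{1-\alpha},
$$

so that (A.4) holds. Suppose that their gain is at least $cn^\lambda$, where $1/2<\alpha+\lambda<1$. Then (A.5) becomes

$$
\mathsf P(S_T>bx)\ge(1-o(1))\exp\{cx^{2\alpha-1+\lambda}\}G(x). \tag{C.1}
$$

Each choice below satisfies $1/2<\alpha+\lambda<1$.

(i) More generally, let $1/3\le\alpha<1/2$ and $0<\gamma\le(1-\alpha)/2$. Fix an integer $j\ge1/(3\gamma)$. Put $k=\lfloor\delta'n^\gamma\rfloor$, with $\delta'>0$ so small that $4(m+2)\delta'\le\delta$ and $k^2\le L$ for large $n$.

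Since $L^{1/(3j)}=o(k)$, the width is eventually at most $4k$. The sampler thus needs at most $\lceil\delta n^\gamma\rceil$ states. We may take $\lambda=(\gamma+1-\alpha)/3$, which gives

$$
\mathsf P(S_T>bx)\ge(1-o(1))\exp\{cx^{(5\alpha-2+\gamma)/3}\}G(x). \tag{C.2}
$$

For $1/3\le\alpha<2/5$, the value $\gamma=2-5\alpha$ lies in $(0,(1-\alpha)/2]$. With this value, (C.2) gives (3.1).

(ii) Take $k=1$ and $j=\lceil\epsilon\log L\rceil$ for a small $\epsilon>0$. The width is at most $3(1+je^{1/(3\epsilon)})=O(\log n)$. We may take $\lambda=(1-\alpha)(1/3-2\epsilon)$. The power of $x$ in (C.1) is then $(5\alpha-2)/3-2\epsilon(1-\alpha)$, which exceeds $\nu$ when $\epsilon$ is small.

(iii) Take $j=\lceil\sqrt{\log L}\rceil$ and $k=64^j$, so that $k^2\le L$ for large $n$. The width is at most $3(64^j+je^{j/3})=\exp\{O(\sqrt{\log n})\}$. The gain is at least $L^{1/3}/2$. Thus $\lambda=1/5$, and (C.1) gives (3.1). ∎

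### C.3 Proof of Theorem 3.3

Take $h=bx^{1-\alpha}/(2a)$ and $\beta=1$, so that (h1)–(h3) hold. The first two terms of (A.3) give

$$
\Phi(x)\le C\min\{x^{(1+\alpha)/2},\ x^{(1+\gamma+2\alpha)/3}\}.
$$

Hence $\Phi(x)/h\le Cx^\nu$, and Lemma A.3 gives the upper bound. The lower bound is (C.2) with $\gamma$ replaced by $\min\{\gamma,(1-\alpha)/2\}$. ∎

### C.4 Proof of Theorem 3.4

(i) Put $w=md$, and take $\psi=\psi_w$ and $h=x/\psi_w(x)$. Use the third term of (A.3) with $\Lambda=1$ and $u=1/\log x$. It gives

$$
\Phi(x)\le C(\log x)^{w-1}\psi_w(x)\le Ch(x).
$$

Lemma A.3 now yields (1.1).

(ii) Put $R=a\psi_d$. Then $r(x)\sim R(x)/(2x)=O(x^{-1/2})$. Use the tests of Lemma A.4(ii) with $z=(\log n)/(4d)$. They satisfy $L(n)/p(n)\le n^{1/4+o(1)}$, so (A.4) holds for large $n$.

We may take $g(x)=c(\log x)^{d-1}$. Then $\Delta(x)\asymp\sqrt x(\log x)^{(d-1)/2}$, which meets the conditions of Lemma A.5 because $d\ge2$. Since $m=1$, the resulting sampler has $d$ states. Finally, $R(x)^2g(x)/x$ tends to a positive constant, so (A.5) gives (3.1). ∎
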